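\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title[The value of a malicious expert]{The value of a malicious expert against multiplicative weights with constant and decaying learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A forecaster runs multiplicative weights on the advice of an honest expert, who is right with probability $\mu$, and a malicious expert, who knows the outcomes. Bayraktar, Poor and Zhang placed the largest average loss that the malicious expert can force between two bounds that do not meet. We determine this value. For a constant parameter $\epsilon$ and equal initial weights, the value of the $N$-round game is exactly affine in $N$ for all large $N$, with slope $1-\mu+\mu(1-\mu)\frac{1-\epsilon}{2(1+\epsilon)}$. For every nonsummable sequence of learning rates decreasing to zero, we give a deterministic formula for the excess of the value over $(1-\mu)N$, correct up to a factor $1+o(1)$. The slope and the formula remain valid for any number of honest experts. For rates of order $t^{-\gamma}$ with $0<\gamma<1$, the average loss tends to $1-\mu^{1/(1-\gamma)}$. Thus the earlier upper bound $1-\mu^2$ is never attained at a constant rate, but is the exact value of an adaptive update that had been stated to resist the attack.
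\end{abstract}

\maketitle

\section{Introduction}

In prediction with expert advice, a forecaster repeatedly combines the opinions of several experts and tries to lose little more than the best of them. The standard reference is \cite{CBL}, and the basic method is the multiplicative weights algorithm \cite{LW}. Its worst case has been studied in detail when an adversary controls all the experts (see e.g. \cite{GPS}, \cite{AL}), and it performs much better when the losses are independent and identically distributed (see e.g. \cite{MG}). Intermediate models, in which random advice is partly corrupted, appear in \cite{AAKLM} and \cite{BEZ}.

This paper concerns the intermediate model of \cite{TEEK}, \cite{EKLP} and \cite{BPZ}. An honest expert is right with probability $\mu$ in each round. A malicious expert knows the outcome and decides, after seeing the past, whether to report it. The forecaster multiplies the weight of a mistaken expert by $\epsilon\in(0,1)$ or, more generally, by $e^{-\eta_t}$ in round $t$. We write $V(N,\rho)$ for the largest expected loss that a malicious expert of initial weight $\rho$ can force in $N$ rounds.

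Etesami, Kiyavash, Leon and Poor \cite{EKLP} showed that attacks fixed in advance cannot raise the limiting average loss above $1-\mu$. They computed the best online attack by a dynamic program of cost $O(N^3)$, and studied several honest experts numerically. The main result of Bayraktar, Poor and Zhang \cite{BPZ} is that, for constant $\epsilon$,
\begin{equation}\label{eq:old}
1-\mu+\mu(1-\mu)\frac{1-\epsilon}{2(1+\epsilon)}\le\liminf_{N\to\infty}\frac{V(N,1/2)}{N}\le\limsup_{N\to\infty}\frac{V(N,1/2)}{N}\le1-\mu^2 .
\end{equation}
We know of no published improvement. They also state that the rates $\eta_t=\sqrt{8(\ln2)/t}$ bring the limit down to $1-\mu$.

We replace \eqref{eq:old} by the value itself, for both constant and decaying rates (Theorem~\ref{thm:main}). For constant $\epsilon$ there are an explicit $N_0$ and a constant $C_*$ such that
\begin{equation}\label{eq:affine}
V(N,1/2)=\Big(1-\mu+\mu(1-\mu)\frac{1-\epsilon}{2(1+\epsilon)}\Big)N+C_*\qquad\text{for every }N\ge N_0 .
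\end{equation}
For any rates that decrease to zero and have infinite sum, with no further regularity,
\begin{equation}\label{eq:decayintro}
V(N,\rho)=(1-\mu)N+(1+o(1))F(N).
\end{equation}
Here $F(N)$, defined in \eqref{eq:F}, is the best total obtained by dividing the horizon between two attacks: oscillating around weight $1/2$, and building up weight in order to spend it later. In particular,
\[
\lim_{N\to\infty}\frac{V(N,\rho)}{N}=1-\mu^{1/(1-\gamma)}\qquad\text{if }\eta_t=ct^{-\gamma},\quad 0<\gamma<1 .
\]
So the adaptive update as written in \cite{BPZ} has value $1-\mu^2$ rather than $1-\mu$, which is worse than for every constant rate. Formula \eqref{eq:decayintro} also identifies the decaying rates that do resist the attack, and leads to the sharp constant for the best bounded rates. Finally, \eqref{eq:decayintro} and the slope in \eqref{eq:affine} hold for any number of independent honest experts, with $\mu$ the best accuracy.

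Both attacks have precedents. Oscillation is the strategy behind the lower bound in \eqref{eq:old}. Against a fully adversarial pair of experts, Gravin, Peres and Sivan \cite{GPS} showed that it is optimal to loop and then make one straight run; see also \cite{AL} and \cite{GM} for periodic play at a constant rate. Orabona and P\'al \cite{OP} showed that updating the weights incrementally with rates of order $t^{-1/2}$ can give linear regret; see also \cite{AAKLM} and \cite{FHPF}. Our main task is to prove that no online strategy does better than a combination of the two attacks. We take from \cite{BPZ} the idea of comparing the game with a deterministic control problem that has an interface. We make the comparison by a tracking argument in the spirit of the extremal shift method of Krasovskii and Subbotin \cite{KS}, because $F(N)$ may be $o(N)$ and is then lost in the scaling limit of \cite{BPZ}.

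Section~\ref{sec:problem} sets up the game and states the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bounds. Section~\ref{sec:rates} treats the forecaster's choice of rates, Section~\ref{sec:many} treats several honest experts, and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}

We recall the model of \cite{EKLP} and \cite{BPZ}, with a variable learning rate. In round $t\ge1$ the outcome is $y_t\in\{0,1\}$, and expert $i\in\{1,2\}$ announces $x_t^i\in\{0,1\}$ and has weight $p_t^i$. The forecaster loses $l_t=|p_t^1x_t^1+p_t^2x_t^2-y_t|$. A \emph{schedule} is a deterministic sequence of rates $\eta_t>0$. Starting from $p_1^1=1-p_1^2=\rho\in(0,1)$, the weights follow
\begin{equation}\label{eq:update}
p_{t+1}^i=\frac{p_t^ie^{-\eta_t|x_t^i-y_t|}}{p_t^1e^{-\eta_t|x_t^1-y_t|}+p_t^2e^{-\eta_t|x_t^2-y_t|}} .
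\end{equation}
The classical algorithm has $\eta_t\equiv\ln(1/\epsilon)$. We call a schedule \emph{decaying} if it is nonincreasing, $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

Let $\G_t$ be the history before round $t$, and put $a_t=|x_t^1-y_t|$, $b_t=|x_t^2-y_t|$ and $d_t=a_t-b_t$. Expert 1 is malicious. A strategy $\alpha$ chooses $a_t$ on the basis of $\G_t$, and $a_t=1$ is a lie. We allow independent randomization, which does not change the value of a finite dynamic program. Expert 2 is honest: $b_t$ is independent of $(\G_t,a_t)$ and equals $0$ with probability $\mu\in(0,1)$. The value is $V(N,\rho)=\max_\alpha\E^\alpha\sum_{t=1}^Nl_t$.

Throughout,
\[
\beta=\mu(1-\mu),\qquad \sigma(z)=\frac1{1+e^{-z}},\qquad z_t=\ln\frac{p_t^1}{p_t^2}.
\]
Note that $\beta\le\min\{\mu,1-\mu\}$ and $p_t^1=\sigma(z_t)$. In these variables,
\begin{equation}\label{eq:dyn}
z_{t+1}=z_t-\eta_td_t,\qquad l_t=b_t+\sigma(z_t)d_t .
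\end{equation}
Checking the cases $a_t=0$ and $a_t=1$ gives
\begin{equation}\label{eq:moments}
\E[d_t\mid\G_t,a_t]=a_t-(1-\mu),\qquad \E[d_t^2\mid\G_t,a_t]=2\beta+(2\mu-1)\E[d_t\mid\G_t,a_t].
\end{equation}
We define the \emph{damage} by
\[
D^\alpha(N)=\E^\alpha\sum_{t=1}^N\sigma(z_t)d_t,\qquad D(N)=\max_\alpha D^\alpha(N)=V(N,\rho)-(1-\mu)N .
\]

For real $t>0$ let $\eta(t)=\eta_{\lceil t\rceil}$, and let $S(t)=\int_0^t\eta(s)\,ds$. For $0\le s\le s'$ put
\begin{gather*}
\tau(s,s')=S^{-1}\big((1-\mu)S(s)+\mu S(s')\big),\\
A(s,s')=\frac\beta4\big(S(s')-S(s)\big),\qquad B(s,s')=(1-\mu)s+\mu s'-\tau(s,s').
\end{gather*}
Informally, $A$ is the gain from oscillating around $z=0$ during $[s,s']$, and $B$ is the gain from telling the truth until time $\tau$ and lying afterwards. Define
\begin{equation}\label{eq:F}
F(N)=\sup_{n\ge1}\ \sup_{0=t_0<\dots<t_n=N}\ \sum_{j=1}^n\max\{A(t_{j-1},t_j),B(t_{j-1},t_j)\},
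\end{equation}
where the $t_j$ are real.

\begin{thm}\label{thm:main}
Let $\mu,\rho\in(0,1)$.

\textup{(i)} If $\eta_t\equiv\eta=\ln(1/\epsilon)$, then $V(N,\rho)=\lambda(\rho)N+O(1)$, where
\[
\lambda(\rho)=1-\mu+\beta\max_{j\in\mathbb Z}\big[\sigma(z_1+(j+1)\eta)-\sigma(z_1+j\eta)\big]<1-\mu^2 .
\]
For $\rho=1/2$, the identity \eqref{eq:affine} holds with $0\le C_*\le\mu/2+(\ln2)/\eta$.

\textup{(ii)} For every decaying schedule, $D(N)/F(N)\to1$ as $N\to\infty$.
\end{thm}

Constants below may depend on $\mu$, $\rho$ and the schedule.

\section{Upper bound on the value function}\label{sec:upper}

This section proves the upper bounds in Theorem~\ref{thm:main}. A constant rate is handled by an exact identity. For a decaying schedule we identify $F$ as the value of a control problem and compare the game with it.

\subsection{Constant rate}
Let $\eta_t\equiv\eta$. Then $z_t=z_1+\eta X_t$ with $X_t\in\mathbb Z$ and $X_1=0$. Put $j_t=X_t-a_t$, so that $X_{t+1}=j_t+b_t$. Thus the malicious expert selects an edge $\{j_t,j_t+1\}$ at his current position, and the honest expert selects one of its endpoints. Define
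\[
\sigma_j=\sigma(z_1+j\eta),\qquad\Delta_j=\sigma_{j+1}-\sigma_j,\qquad h_i=\mu\sigma_i+\sum_{j<i}\sigma_j .
\]
Then $h_i>0$ and $h_{j+1}-h_j=\mu\sigma_{j+1}+(1-\mu)\sigma_j\in[0,1]$.

\begin{prop}\label{prop:identity}
For every strategy $\alpha$,
\begin{equation}\label{eq:identity}
D^\alpha(N)=\beta\,\E^\alpha\sum_{t=1}^N\Delta_{j_t}+h_0-\E^\alpha h_{X_{N+1}} .
\end{equation}
In particular, $V(N,\rho)\le\lambda(\rho)N+h_0$.
\end{prop}

\begin{proof}
Write $j=j_t$. Given $(\G_t,a_t)$, the mean of $\sigma(z_t)d_t+h_{X_{t+1}}-h_{X_t}$ is $\mu(\sigma_{j+1}+h_j-h_{j+1})$ if $a_t=1$, and $(1-\mu)(-\sigma_j+h_{j+1}-h_j)$ if $a_t=0$. Both equal $\beta\Delta_j$. Now sum over $t$.
\end{proof}

Replacing every $\Delta_j$ by $1$ recovers the upper bound $1-\mu+\beta=1-\mu^2$ of \eqref{eq:old}.

\subsection{Control problem}
For the rest of this section the schedule is decaying. For an integer $k\ge1$, let $\cP_k$ be the convex set of continuous, piecewise linear paths $\xi:[0,k]\to[0,\infty)$ with $\xi(0)=0$ whose control $u_\xi=-\xi'/\eta$ takes values in $[-(1-\mu),\mu]$. The reward of a path is
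\[
J_k(\xi)=\int_0^k\Big(u_\xi(t)+\frac\beta4\eta(t)\one_{\{\xi(t)=0\}}\Big)dt .
\]

\begin{prop}\label{prop:control}
We have $F(k)=\sup_{\xi\in\cP_k}J_k(\xi)$. Moreover, for $k\le N$,
\begin{gather}
\max\{A(0,N),B(0,N)\}\le F(N)\le A(0,N)+B(0,N),\label{eq:AB}\\
F(k)\le F(N)\le F(k)+\mu(N-k)+A(k,N).\label{eq:Fstep}
\end{gather}
\end{prop}

\begin{proof}
Fix $s<s'$ and let $\tau=\tau(s,s')$. The tent
\[
t\mapsto\min\{(1-\mu)(S(t)-S(s)),\ \mu(S(s')-S(t))\}
\]
has control $u^*=-(1-\mu)$ on $(s,\tau)$ and $u^*=\mu$ on $(\tau,s')$. It satisfies $\int_s^{s'}\eta u^*=0$ and $\int_s^{s'}u^*=B(s,s')$. The zero path earns $A(s,s')$. Concatenating such pieces gives $\sup J_k\ge F(k)$.

Conversely, let $\xi\in\cP_k$ with $\xi(s)=0$. As $\eta$ is nonincreasing, $(1-\eta/\eta(\tau))(u_\xi-u^*)\le0$ almost everywhere on $[s,s']$. Hence
\begin{equation}\label{eq:exchange}
\int_s^{s'}u_\xi-B(s,s')\le\frac1{\eta(\tau)}\int_s^{s'}\eta\,(u_\xi-u^*)=-\frac{\xi(s')}{\eta(\tau)}\le0 .
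\end{equation}
Split $[0,k]$ into finitely many intervals such that, on each, $\xi$ either vanishes identically, or vanishes at the left endpoint and is positive in the interior. An interval of the first kind contributes $A$ to $J_k(\xi)$, and one of the second kind at most $B$. So $J_k(\xi)\le F(k)$.

The left inequalities in \eqref{eq:AB} and \eqref{eq:Fstep} follow from \eqref{eq:F}. The right inequality in \eqref{eq:AB} follows from \eqref{eq:exchange} on $[0,N]$, and the one in \eqref{eq:Fstep} by restricting paths to $[0,k]$.
\end{proof}

Our comparison over $k$ rounds will have an error of order $1/\eta_k$. If the rate drops sharply just before $N$, then $1/\eta_N$ can exceed $F(N)$. The next proposition allows us to stop the comparison earlier, with enough weight in reserve to lie until the end.

\begin{prop}\label{prop:reserve}
We have $F(N)\to\infty$ and $N/S(N)=o(F(N))$. Fix $\delta\in(0,1/2)$ and $M>0$, and put $r=2M/\mu$. For all large $N$ there are an integer $k\le N$ and a path $\xi\in\cP_k$ such that
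\[
\frac1{\eta_k}\le\frac{F(N)}M,\qquad S(N)-S(k)\le r,\qquad\xi(k)\ge2(r+M),\qquad J_k(\xi)\ge F(k)-2\delta F(N).
\]
\end{prop}

\begin{proof}
Let $U=S(N)$. By \eqref{eq:AB}, $F(N)\ge\beta U/4\to\infty$ and $F(N)\ge\mu N-S^{-1}(\mu U)$. Fix $q>0$, take $N$ so large that $q<\mu U<U-q$, and set $s_q=S^{-1}(U-q)$. Convexity of $S^{-1}$ on $[q,U]$ and on $[0,U-q]$ gives
\[
S^{-1}(\mu U)\le S^{-1}(q)+\frac{\mu U-q}{U-q}N,\qquad S^{-1}(\mu U)\le\frac{\mu U}{U-q}s_q\le\mu s_q+\frac{\mu qN}{U-q}.
\]
The first bound yields $F(N)\ge(1-\mu)qN/U-S^{-1}(q)$. As $q$ is arbitrary, $N/U=o(F(N))$. The second then yields $\mu(N-s_q)\le(1+o(1))F(N)$. Since $q\le\eta(s_q)(N-s_q)$, we obtain
\begin{equation}\label{eq:sq}
\frac1{\eta(s_q)}\le\frac{2F(N)}{\mu q}\qquad\text{for each fixed $q$ and all large $N$.}
\end{equation}
Thus $k=\lceil s_r\rceil$ has the first two properties.

Put $H=2(r+M)$, $q=4H/(\mu\delta)\ge r$ and $q'=q+H/(\delta(1-\mu))$. The path
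\[
\xi^1(t)=\min\big\{H/\delta,\ (1-\mu)(S(t)-S(s_{q'}))^+\big\}
\]
lies in $\cP_k$, vanishes until $s_{q'}$, and equals $H/\delta$ from time $s_q\le k$ on. By \eqref{eq:sq},
\[
\delta\int_0^ku_{\xi^1}\ge-H/\eta(s_q)\ge-\delta F(N)/2 .
\]
Choose $\xi^0\in\cP_k$ with $J_k(\xi^0)\ge F(k)-1$, and let $\xi=(1-\delta)\xi^0+\delta\xi^1$. Then $\xi(k)\ge H$. The paths $\xi$ and $\xi^0$ have the same zeros before $s_{q'}$, and $S(k)-S(s_{q'})\le q'$. Hence
\[
J_k(\xi)\ge(1-\delta)J_k(\xi^0)-\delta F(N)/2-q'\ge F(k)-2\delta F(N)
\]
for large $N$.
\end{proof}

\subsection{Comparison with the game}
We first expand the damage using the usual potential for multiplicative weights, $\Phi(z)=\ln(1+e^z)$. It satisfies $\Phi'=\sigma$ and $0\le\Phi(z)-z^+\le\ln2$. Also, $\sigma$ and $\sigma'$ are $1$-Lipschitz, $\sigma'(0)=1/4$, and $0<\sigma'(z)\le\min\{1/4,e^{-z}\}$.

\begin{prop}\label{prop:expansion}
As $k\to\infty$, uniformly over strategies,
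\[
D^\alpha(k)=\E^\alpha\sum_{t=1}^k\Big[\frac{\Phi(z_t)-\Phi(z_{t+1})}{\eta_t}+\beta\eta_t\sigma'(z_t)\Big]+o(S(k)).
\]
\end{prop}

\begin{proof}
By \eqref{eq:dyn} and Taylor's formula,
\begin{align*}
\sigma(z_t)d_t&=\frac{\Phi(z_t)-\Phi(z_{t+1})}{\eta_t}+\frac12\eta_t\sigma'(z_t)d_t^2+O(\eta_t^2),\\
\eta_t\sigma'(z_t)d_t&=\sigma(z_t)-\sigma(z_{t+1})+O(\eta_t^2).
\end{align*}
The second line and \eqref{eq:moments} give
\[
\tfrac12\E\big[\eta_t\sigma'(z_t)d_t^2\big]=\beta\eta_t\E\sigma'(z_t)+(\mu-\tfrac12)\E[\sigma(z_t)-\sigma(z_{t+1})]+O(\eta_t^2).
\]
The middle term telescopes, so the total error is $O(1+\sum_{t\le k}\eta_t^2)=o(S(k))$.
\end{proof}

The following estimate controls the distance between $z_t$ and a path when either one is steered towards the other.

\begin{prop}\label{prop:track}
For each $c>0$ there is a sequence $\omega_t\to0$ with the following property. Let $(w_t)_{t\le k+1}$ be adapted to $(\G_t)$, with $w_1=z_1$, $|w_{t+1}-w_t|\le3\eta_t$, and
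\[
\operatorname{sgn}(w_t)\,\E[w_{t+1}-w_t\mid\G_t]\le-c\eta_t+\eta_t^2\qquad\text{on }\{w_t\ne0\}.
\]
Then $\E|w_t|\le\omega_t$ for all $t\le k+1$.
\end{prop}

\begin{proof}
Let $f_t=\E\cosh w_t-1$. We have $\cosh(w+x)\le\cosh w+x\sinh w+\frac12x^2e^{|x|}\cosh w$ and $\cosh w-1\le|\sinh w|\le\cosh w$. With $C=1+\frac92e^{3\eta_1}$, it follows that
\[
f_{t+1}\le(1-c\eta_t)f_t+C\eta_t^2(1+f_t).
\]
Choose $t_0$ with $C\eta_{t_0}\le c/2$ and $c\eta_{t_0}\le1$. Define $\bar f_t=\cosh(|z_1|+3S(t_0))$ for $t\le t_0$, and $\bar f_{t+1}=(1-c\eta_t/2)\bar f_t+C\eta_t^2$ for $t\ge t_0$. Then $f_t\le\bar f_t$. For any $\theta>0$ and all large $t$ we have $\bar f_{t+1}-\theta\le(1-c\eta_t/2)(\bar f_t-\theta)$. Since $\sum\eta_t=\infty$, this gives $\bar f_t\to0$. As $w^2\le2(\cosh w-1)$, we may take $\omega_t=(2\bar f_t)^{1/2}$.
\end{proof}

We also use a consequence of summation by parts. Since $1/\eta_t$ is nondecreasing, any real numbers $r_1,\dots,r_{k+1}$ satisfy
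\begin{equation}\label{eq:abel}
\Big|\sum_{t=1}^k\frac{r_t-r_{t+1}}{\eta_t}\Big|\le\frac2{\eta_k}\max_t|r_t| .
\end{equation}

\begin{prop}\label{prop:upper}
For every decaying schedule, $\limsup_{N\to\infty}D(N)/F(N)\le1$.
\end{prop}

\begin{proof}
Fix $\delta\in(0,1/2)$, an integer $k$ and a strategy $\alpha$. We build a random continuous path $\zeta$ that follows $z_t$. Let $\zeta(0)=0$ and $w_t=z_t-\zeta(t-1)$. On $[t-1,t]$, give $\zeta$ the slope $(1+\delta)(1-\mu)\eta_t$ if $w_t>0$, and the slope $-(1+\delta)\mu\eta_t$ otherwise. The conditional mean of $z_{t+1}-z_t$ lies in $[-\mu\eta_t,(1-\mu)\eta_t]$. So Proposition~\ref{prop:track} applies with $c=\delta\beta$.

Let $L=\ln(1/\delta)$ and $\psi=(\zeta-L)^+/(1+\delta)$. Every realization of $\psi$ lies in $\cP_k$, and
\begin{gather*}
|\Phi(z_t)-(1+\delta)\psi(t-1)|\le\ln2+L+|w_t|,\\
\sigma'(z_t)\le\tfrac14\one_{\{\psi(s)=0\}}+\delta+|w_t|+2\eta_t\qquad(t-1\le s\le t).
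\end{gather*}
Insert these in Proposition~\ref{prop:expansion}, applying \eqref{eq:abel} to $r_t=\E[\Phi(z_t)-(1+\delta)\psi(t-1)]$. We have $\sum_{t\le k}(\psi(t-1)-\psi(t))/\eta_t=\int_0^ku_\psi$ and $\sum_{t\le k}\eta_t(\omega_t+2\eta_t)=o(S(k))$. Therefore
\[
D^\alpha(k)\le(1+\delta)\E J_k(\psi)+\delta\beta S(k)+o(S(k))+C_\delta/\eta_k,
\]
where $C_\delta$ does not depend on $k$ or $\alpha$. Since $J_k(\psi)\le F(k)$ and $\beta S(k)\le4F(k)$,
\begin{equation}\label{eq:upperk}
D(k)\le(1+5\delta+o(1))F(k)+C_\delta/\eta_k .
\end{equation}

Now fix $M>0$ and take $k$ and $\xi$ from Proposition~\ref{prop:reserve}. Note that $k\to\infty$ with $N$. Extend $\xi$ to $[0,N]$ with the control $\mu$. It stays nonnegative because $\xi(k)\ge r$. Hence $F(N)\ge J_k(\xi)+\mu(N-k)$, and so
\[
F(k)+\mu(N-k)\le(1+2\delta)F(N).
\]
Each round contributes at most $\mu$ to the damage, so $D(N)\le D(k)+\mu(N-k)$. With \eqref{eq:upperk}, this gives
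\[
D(N)\le(1+7\delta+C_\delta/M+o(1))F(N).
\]
Let $N\to\infty$, then $M\to\infty$, then $\delta\to0$.
\end{proof}

\section{Lower bound on the value function}\label{sec:lower}

We now construct strategies that meet these bounds, completing the proof of Theorem~\ref{thm:main}.

\subsection{Constant rate}
The first strategy is the oscillation of \cite{BPZ}, moved to the best edge.

\begin{prop}
If $\eta_t\equiv\eta$, then $V(N,\rho)\ge\lambda(\rho)N-O(1)$.
\end{prop}

\begin{proof}
Since $\Delta_j\to0$ as $|j|\to\infty$, some $j^*$ maximizes $\Delta_j$. Lie exactly when $X_t>j^*$. Then $X_t$ moves monotonically towards $\{j^*,j^*+1\}$, reaches this set in finite expected time, and stays there with $j_t=j^*$. In particular $X_t$ remains in a fixed finite set. The claim follows from \eqref{eq:identity}.
\end{proof}

Now let $\rho=1/2$. As $\sigma'$ is even and strictly decreasing on $[0,\infty)$, we have $\Delta_j=\Delta_{-1-j}$ and
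\[
\frac{1-\epsilon}{2(1+\epsilon)}=\Delta_0>\Delta_1>\Delta_2>\cdots .
\]
Put $g_j=\beta(\Delta_0-\Delta_j)$. Then $g_{-1}=g_0=0$, and $g_j\ge g_1>0$ for all other $j$.

\begin{prop}\label{prop:affine}
The identity \eqref{eq:affine} holds with $N_0=\lceil h_0/g_1\rceil$ and $0\le C_*\le\mu/2+(\ln2)/\eta$. For every $N\ge N_0$, some optimal strategy selects one fixed edge $j^*\in\{-1,0\}$ as long as at least $N_0$ rounds remain.
\end{prop}

\begin{proof}
Let $c_n(i)$ be the minimum of $\E[\sum_{t\le n}g_{j_t}+h_{X_{n+1}}]$ over strategies started from $X_1=i$. By \eqref{eq:identity}, $V(N,1/2)=\lambda(1/2)N+h_0-c_N(0)$. Dynamic programming gives $c_0(i)=h_i$ and
\begin{equation}\label{eq:dpp}
c_{n+1}(i)=\min\{G_n(i-1),G_n(i)\},\qquad G_n(j)=g_j+\mu c_n(j)+(1-\mu)c_n(j+1).
\end{equation}
Both $c_{n+1}(j)$ and $c_{n+1}(j+1)$ are at most $G_n(j)$. So $G_{n+1}(j)\le G_n(j)$ for $j\in\{-1,0\}$. Also $c_1(0)\le G_0(-1)\le h_0$. Thus $c_n(0)$ is nonincreasing in $n$.

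Let $m_n=\inf_ic_n(i)\ge0$. From $m_{n+1}=\inf_jG_n(j)$ and $G_n(j)\ge g_j+m_n$ we get
\[
m_{n+1}\ge m_n,\qquad m_{n+1}\ge\min\{c_{n+1}(0),\ m_n+g_1\}.
\]
If $m_n<c_n(0)$ for all $1\le n\le N_0$, then $h_0\ge c_{N_0}(0)>m_{N_0}\ge N_0g_1\ge h_0$, which is absurd. So the nondecreasing sequence $m_n$ meets its nonincreasing upper bound $c_n(0)$ by time $N_0$, and both are constant from then on. This proves \eqref{eq:affine} with $C_*=h_0-c_{N_0}(0)\in[0,h_0]$. Moreover,
\[
h_0\le\frac\mu2+\int_0^\infty\sigma(-\eta x)\,dx=\frac\mu2+\frac{\ln2}\eta .
\]

Finally, choose $j^*\in\{-1,0\}$ with $G_{N_0-1}(j^*)=c_{N_0}(0)$. For $n\ge N_0-1$ we have $G_n(j^*)\le c_{N_0}(0)=m_{n+1}=\inf_jG_n(j)$. So selecting $j^*$ is optimal at both of its endpoints when $n+1$ rounds remain.
\end{proof}

In particular, $N_0$ steps of \eqref{eq:dpp} give the value and an optimal strategy for all horizons.

\subsection{Decaying schedules}
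For the upper bound, a path followed the malicious expert. Here the malicious expert follows a path.

\begin{prop}\label{prop:lower}
For every decaying schedule, $\liminf_{N\to\infty}D(N)/F(N)\ge1$.
\end{prop}

\begin{proof}
Fix $\delta\in(0,1/2)$ and $M$ with $\sigma(M)\ge1-\delta/2$. Take $r$, $k$ and $\xi$ from Proposition~\ref{prop:reserve}, and put $w_t=z_t-(1-\delta)\xi(t-1)$ for $t\le k+1$. Let $\alpha$ lie in round $t\le k$ exactly when $w_t>0$, and lie in every round $t>k$.

For $t\le k$, the conditional mean of $w_{t+1}-w_t$ is at most $-\delta\mu\eta_t$ if $w_t>0$, and at least $\delta(1-\mu)\eta_t$ otherwise. So Proposition~\ref{prop:track} applies with $c=\delta\beta$. Furthermore,
\begin{gather*}
|\Phi(z_t)-(1-\delta)\xi(t-1)|\le\ln2+|w_t|,\\
\sigma'(z_t)\ge\tfrac14\one_{\{\xi(s)=0\}}-|w_t|-\eta_t\qquad(t-1\le s\le t).
\end{gather*}
Proposition~\ref{prop:expansion} and \eqref{eq:abel} now give
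\[
D^\alpha(k)\ge(1-\delta)J_k(\xi)-C_\delta/\eta_k-o(S(k)),
\]
where $C_\delta$ does not depend on $M$ or $N$.

For $k<t\le N$ we have
\[
z_t\ge z_{k+1}-r\ge\tfrac12\xi(k)-|w_{k+1}|-r\ge M-|w_{k+1}| .
\]
Hence $\E\sigma(z_t)\ge\sigma(M)-\omega_{k+1}\ge1-\delta$ for large $N$, and each of these rounds contributes at least $(1-\delta)\mu$. Therefore
\[
D(N)\ge(1-\delta)\big(F(k)+\mu(N-k)-2\delta F(N)\big)-(C_\delta/M+o(1))F(N).
\]
By \eqref{eq:Fstep}, $F(k)+\mu(N-k)\ge F(N)-r$. Let $N\to\infty$, then $M\to\infty$, then $\delta\to0$.
\end{proof}

\section{Asymptotically optimal learning rates for the forecaster}\label{sec:rates}

We use Theorem~\ref{thm:main} to evaluate the usual schedules, and then look for the best one.

\begin{prop}\label{prop:first}
For every decaying schedule,
\[
V(N,\rho)=N-S^{-1}(\mu S(N))+o(N).
\]
If $\eta_t=ct^{-\gamma}$ with $c>0$ and $0<\gamma<1$, then $V(N,\rho)/N\to1-\mu^{1/(1-\gamma)}$. A decaying schedule satisfies $V(N,\rho)/N\to1-\mu$ if and only if $\eta_{2t}/\eta_t\to1$.
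\end{prop}

\begin{proof}
Write $\tau=\tau(0,N)=S^{-1}(\mu S(N))$, so that $B(0,N)=\mu N-\tau$. Since $S(N)=o(N)$, the first claim follows from Theorem~\ref{thm:main} and \eqref{eq:AB}. For the power schedule, $S(t)\sim ct^{1-\gamma}/(1-\gamma)$, so $\tau/N\to\mu^{1/(1-\gamma)}$.

If $\eta_{2t}/\eta_t\to1$, then the monotone function $\eta(\cdot)$ is slowly varying, and Karamata's theorem \cite[Proposition~1.5.8]{BGT} gives $S(t)\sim t\eta(t)$. Thus $S(\theta N)/S(N)\to\theta$ for each $\theta>0$, and $\tau/N\to\mu$. Conversely, with $u^*$ as in the proof of Proposition~\ref{prop:control},
\[
B(0,N)=\int_0^N\Big(1-\frac{\eta(t)}{\eta(\tau)}\Big)u^*(t)\,dt\ge\beta\int_0^N\Big|1-\frac{\eta(t)}{\eta(\tau)}\Big|\,dt .
\]
If this is $o(N)$, monotonicity forces $\eta(\theta N)/\eta(\tau)\to1$ for each $\theta\in(0,1)$. Take $N=4t$ and $\theta=1/4,1/2$.
\end{proof}

For $\gamma=1/2$ the limit is $1-\mu^2$, whereas \cite[Proposition~5.1]{BPZ} states the limit $1-\mu$ for the update \eqref{eq:update} with $\eta_t=\sqrt{8(\ln2)/t}$. The proof there invokes \cite[Theorem~2.3]{CBL}, which concerns weights proportional to $\exp(-\eta_t\sum_{s<t}|x_s^i-y_s|)$. The update \eqref{eq:update} instead produces weights proportional to $\exp(-\sum_{s<t}\eta_s|x_s^i-y_s|)$. For the former weights the argument of \cite{BPZ} is valid and gives damage $O(\sqrt N)$. The rest of this section concerns \eqref{eq:update}.

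Among slowly varying schedules, either of the two attacks can dominate.

\begin{prop}\label{prop:log}
Let $\nu>0$, $f(x)=(\ln x)^{-\nu}(\ln\ln x)^{-1}$ and $\eta_t=f(t+2)$. Then
\[
D(N)\sim\frac\beta4N\eta_N\quad\text{if }\nu<1,\qquad D(N)\sim\nu\mu\ln(1/\mu)\frac N{\ln N}\quad\text{if }\nu\ge1 .
\]
\end{prop}

\begin{proof}
We have $S(t)=\int_3^tf+O(1)$ and $-xf'(x)=f(x)(\nu+o(1))/\ln x$. Integration by parts gives $S(t)=tf(t)\big(1+(\nu+o(1))/\ln t\big)$. Hence $\tau=S^{-1}(\mu S(N))$ satisfies $\tau\sim\mu N$, and then
\[
\frac\tau{\mu N}=\frac{f(N)}{f(\tau)}\Big(1+\frac{o(1)}{\ln N}\Big)=1-\frac{\nu\ln(1/\mu)+o(1)}{\ln N}.
\]
So $B(0,N)\sim\nu\mu\ln(1/\mu)N/\ln N$, while $A(0,N)\sim\beta Nf(N)/4$. In each case one of these is negligible compared with the other. Apply \eqref{eq:AB} and Theorem~\ref{thm:main}.
\end{proof}

The choice $\nu=1$ does not depend on $\mu$. It attains the best possible constant, even among schedules that are not monotone.

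\begin{prop}\label{prop:best}
Every bounded schedule satisfies
\[
\limsup_{N\to\infty}\frac{\ln N}N\,D(N)\ge\mu\ln(1/\mu).
\]
\end{prop}

\begin{proof}
Suppose instead that $D(N)\le\kappa\mu\ln(1/\mu)N/\ln N$ for some $\kappa\in(0,1)$ and all large $N$. Then $S(t)\to\infty$, since otherwise $z_t$ is bounded and always lying does linear damage. Let $Z=\max\{1,|z_1|,\sup_t\eta_t\}$, and put
\[
R(N)=\inf_{0<\delta<1}\Big\{\delta N+e^{3Z}\sum_{t=0}^{N-1}\exp\Big(-\frac{\delta^2(1-\mu)^2S(t)}{2Z}\Big)\Big\}=o(N).
\]

\emph{Step 1: a family of attacks.} Suppose that $q_1,\dots,q_N\in[0,1]$ satisfy
\[
\sum_{s\le t}\eta_sq_s\le(1-\mu)S(t)+2Z\qquad\text{for all }t\le N .
\]
We claim that
\begin{equation}\label{eq:offline}
D(N)\ge\sum_{t=1}^N\big(q_t-(1-\mu)\big)-R(N).
\end{equation}
Lie independently with probabilities $(1-\delta)q_t$. Then the $d_t$ are independent, and $\E z_{t+1}\ge\delta(1-\mu)S(t)-3Z$. Let $\theta=\delta(1-\mu)/Z\le1$. Since $1-\sigma(z)\le e^{-\theta z}$, Hoeffding's lemma gives
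\[
\E[1-\sigma(z_{t+1})]\le\exp\Big(-\theta\E z_{t+1}+\frac{\theta^2ZS(t)}2\Big)\le e^{3Z}\exp\Big(-\frac{\delta^2(1-\mu)^2S(t)}{2Z}\Big).
\]
As $l_t\ge a_t-(1-\sigma(z_t))$, the claim follows.

\emph{Step 2: the rates cannot be small.} Let $T_j=S^{-1}(\mu^{-j})$, $N=\lfloor T_j\rfloor$ and $\tau=\tau(0,N)\le T_{j-1}$. The choice $q_t=\one_{\{t>\lceil\tau\rceil\}}$ is allowed in Step 1, because $S(t)-\mu S(N)\le(1-\mu)S(t)$ for $t\le N$. So \eqref{eq:offline} gives
\begin{equation}\label{eq:scales}
T_{j-1}\ge\mu T_j-2-D(N)-R(N).
\end{equation}
In particular $T_{j-1}\ge(\mu-o(1))T_j$. Also $T_j\ge\mu^{-j}/Z$, so $\ln T_j\sim j\ln(1/\mu)$. It follows that $S(t)\ge\sqrt t$ for large $t$. The sum in the definition of $R(N)$ is then $O(\delta^{-4})$, and $\delta=N^{-1/5}$ gives $R(N)=O(N^{4/5})$. Returning to \eqref{eq:scales}, we find
\[
\frac{T_{j-1}}{\mu T_j}\ge1-\frac{\kappa+o(1)}j .
\]
Multiplying these inequalities yields $T_j/S(T_j)=\mu^jT_j\le j^{\kappa+o(1)}=o(\ln T_j)$. Hence $S(N)$ is not $O(N/\ln N)$.

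\emph{Step 3: the rates must be small.} Consider the strategy that lies exactly when $z_t>0$. Under it $|z_t|\le Z$ for all $t$, so \eqref{eq:moments} gives
\[
\E\big[(\sigma(z_t)-\tfrac12)d_t\big]\ge\beta\sigma'(Z)\,\E|z_t| .
\]
Given $\G_t$, the variable $z_{t+1}$ takes two values at distance $\eta_t$, each with probability at least $\beta$. So $\E|z_{t+1}|\ge\beta\eta_t$, and
\[
D(N)\ge\beta^2\sigma'(Z)S(N-1)+\frac12\sum_{t=1}^N\E d_t .
\]
The numbers $q_t=1-\mu-\beta\,\E d_t$ lie in $[0,1]$. They are allowed in Step 1, because $|\sum_{s\le t}\eta_s\E d_s|=|z_1-\E z_{t+1}|\le2Z$. So \eqref{eq:offline} gives $-\beta\sum_{t\le N}\E d_t\le D(N)+R(N)$. Combining the two bounds,
\[
\beta^2\sigma'(Z)S(N-1)\le D(N)+\frac{D(N)+R(N)}{2\beta}=O(N/\ln N),
\]
which contradicts Step 2.
\end{proof}

\section{Several honest experts}\label{sec:many}

We extend Theorem~\ref{thm:main} to the larger model formulated in \cite{EKLP}. There is one malicious expert and a fixed number of independent honest experts, and all initial weights are equal. Honest expert $i$ has error indicators $b_t^i$ and accuracy $\mu_i\in(0,1)$. Let $\mu=\max_i\mu_i$, and let $W(N)$ be the value of the $N$-round game. Constants may now depend on the number of experts and their accuracies.

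\begin{prop}
For a constant rate, $W(N)=\lambda(1/2)N+O(\sqrt N)$. For a decaying schedule, $W(N)=(1-\mu)N+(1+o(1))F(N)$.
\end{prop}

\begin{proof}
\emph{Reduction to equal accuracies.} Let $\mu_i<\mu=\mu_{i'}$. For $\theta\in(0,1]$, the weight of expert $i$ in round $t+1$ is at most $\exp(-\theta\sum_{s\le t}\eta_s(b_s^i-b_s^{i'}))$. For small $\theta$, Hoeffding's lemma bounds the mean of this by $e^{-cS(t)}$ with $c>0$.

Deleting all such experts from the forecast changes $l_t$ by at most their total weight. It does not affect the ratios of the other weights, and the deleted predictions then serve the attacker only as independent randomization. Since $S(t)\ge tS(N)/N$ for $t\le N$, the value changes by $O(1+N/S(N))$. This is $O(1)$ for a constant rate, and $o(F(N))$ for a decaying schedule by Proposition~\ref{prop:reserve}. So we assume that all accuracies equal $\mu$, and put
\[
v_t=\sum_{i\ne i'}\exp\Big(-\Big|\sum_{s<t}\eta_s(b_s^i-b_s^{i'})\Big|\Big).
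\]

\emph{Constant rate.} The largest atom of a binomial law with $t$ trials and parameter $\mu$ is $O(t^{-1/2})$. Hence $\E v_t=O(t^{-1/2})$. Call the honest expert with the fewest past errors the leader, breaking ties by index. Let $b_t$ be the leader's error indicator and $d_t=a_t-b_t$. Let $X_t$ be the leader's number of past errors minus that of the malicious expert, and use the notation of Proposition~\ref{prop:identity} with $z_1=0$. The other honest experts have total weight at most $v_t$, so
\[
|l_t-b_t-\sigma_{X_t}d_t|\le v_t,\qquad X_{t+1}=X_t-d_t-\chi_t .
\]
Here $\chi_t\in\{0,1\}$ vanishes unless the lead is tied, so $\chi_t\le v_t$. As $h$ is $1$-Lipschitz, the proof of \eqref{eq:identity} gives the same identity with an error $O(\sum_{t\le N}\E v_t)=O(\sqrt N)$. This proves the upper bound.

For the lower bound, lie exactly when $X_t=0$. Then $X_t\le0$ throughout, so $h_{X_{N+1}}\le h_0$, and $j_t=-1$ unless $X_t\le-2$. The variable $Y_t=(-1-X_t)^+$ satisfies $Y_1=0$ and $Y_{t+1}\le Y_t-b_t\one_{\{X_t\le-2\}}+\chi_t$. Hence
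\[
(1-\mu)\sum_{t\le N}\mathbb P(X_t\le-2)\le\sum_{t\le N}\E\chi_t=O(\sqrt N),
\]
and the lower bound follows.

\emph{Decaying schedule.} Let $\pi_t^i$ be the honest weights, normalized to sum to one. Now put $b_t=\sum_i\pi_t^ib_t^i$ and $d_t=a_t-b_t$, and define $z_t$ so that the malicious weight is $\sigma(z_t)$. We still have $l_t=b_t+\sigma(z_t)d_t$, $|z_{t+1}-z_t|\le\eta_t$ and the first identity in \eqref{eq:moments}. The dynamics become
\[
z_{t+1}=z_t-\eta_td_t-\phi_t,\qquad\phi_t=\ln\sum_i\pi_t^ie^{-\eta_t(b_t^i-b_t)} .
\]
Jensen's inequality and Hoeffding's lemma give $0\le\phi_t\le\eta_t^2/8$. This change of drift is covered by the term $\eta_t^2$ in Proposition~\ref{prop:track}.

Taylor's formula also gives $\phi_t\le e^{\eta_1}\eta_t^2b_t(1-b_t)$. The right side of the second identity in \eqref{eq:moments} is reduced by
\[
\E[b_t(1-b_t)\mid\G_t,a_t]=\beta\sum_{i\ne i'}\pi_t^i\pi_t^{i'}\le v_t .
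\]
So the proof of Proposition~\ref{prop:expansion} goes through with an additional error $O(\sum_{t\le k}\eta_t\E v_t)$. If $\sum\eta_t^2=\infty$, the central limit theorem gives $\E v_t\to0$, and this error is $o(S(k))$. If $\sum\eta_t^2<\infty$, it is $O(S(k))=O(1/\eta_k)$, because $\eta_kS(k)\le\sum_t\eta_t^2$. Errors of both kinds are already present in the proofs of Propositions~\ref{prop:upper} and~\ref{prop:lower}, which therefore apply without further change.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We determined how much loss a malicious expert can force on the multiplicative weights algorithm. At a constant rate the gap in \eqref{eq:old} closes at its lower end, and the value is eventually affine in the horizon; see \eqref{eq:affine}. For every decaying schedule the damage is asymptotic to $F(N)$. Such a schedule resists the attack exactly when it varies slowly, and the schedule of Proposition~\ref{prop:log} with $\nu=1$ is optimal among bounded schedules in the sense of Proposition~\ref{prop:best}. Two questions are not settled here. We obtain $C_*$ from a finite recursion rather than in closed form, and Proposition~\ref{prop:best} does not cover unbounded schedules.

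\begin{thebibliography}{99}

\bibitem{AAKLM} I.~Amir, I.~Attias, T.~Koren, R.~Livni, and Y.~Mansour, \emph{Prediction with corrupted expert advice}, in Advances in Neural Information Processing Systems 33, 2020.

\bibitem{AL} M.~E. Anagnostou and M.~A. Lambrou, \emph{Playing with and against Hedge}, arXiv:1812.03131, 2018.

\bibitem{BEZ} E.~Bayraktar, I.~Ekren, and X.~Zhang, \emph{Prediction against a limited adversary}, J. Mach. Learn. Res., 22 (2021); arXiv:2011.01217.

\bibitem{BPZ} E.~Bayraktar, H.~V. Poor, and X.~Zhang, \emph{Malicious experts versus the multiplicative weights algorithm in online prediction}, IEEE Trans. Inform. Theory, 67 (2021), pp.~559--565. Statements and numbering are quoted from arXiv:2003.08457.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press, 2006.

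\bibitem{EKLP} S.~R. Etesami, N.~Kiyavash, V.~Leon, and H.~V. Poor, \emph{Optimal adversarial policies in the multiplicative learning system with a malicious expert}, IEEE Trans. Inform. Forensics Security, 16 (2021); arXiv:2001.00543.

\bibitem{FHPF} H.~Fang, N.~J.~A. Harvey, V.~S. Portella, and M.~P. Friedlander, \emph{Online mirror descent and dual averaging: keeping pace in the dynamic case}, J. Mach. Learn. Res., 23 (2022); arXiv:2006.02585.

\bibitem{GPS} N.~Gravin, Y.~Peres, and B.~Sivan, \emph{Tight lower bounds for multiplicative weights algorithmic families}, in Proceedings of ICALP, 2017; arXiv:1607.02834.

\bibitem{GM} X.~Guo and Y.~Mu, \emph{The optimal strategy against Hedge algorithm in repeated games}, arXiv:2312.09472, 2023.

\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{LW} N.~Littlestone and M.~K. Warmuth, \emph{The weighted majority algorithm}, Inform. and Comput., 108 (1994), pp.~212--261.

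\bibitem{MG} J.~Mourtada and S.~Ga\"iffas, \emph{On the optimality of the Hedge algorithm in the stochastic regime}, J. Mach. Learn. Res., 20 (2019), Paper No.~83.

\bibitem{OP} F.~Orabona and D.~P\'al, \emph{Scale-free online learning}, Theoret. Comput. Sci., 716 (2018), pp.~50--69.

\bibitem{TEEK} A.~Truong, S.~R. Etesami, J.~Etesami, and N.~Kiyavash, \emph{Optimal attack strategies against predictors -- learning from expert advice}, IEEE Trans. Inform. Forensics Security, 13 (2018), pp.~6--19.

\end{thebibliography}

\end{document}
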